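# FORAGE: THE EXACT VALUE OF AUXILIARY LABELS IN OUT-OF-DISTRIBUTION TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labeled auxiliary outliers are often used to strengthen conformal out-of-distribution tests. Comparisons with particular baselines cannot tell whether the labels were needed. We determine how much power survives when the labels are erased and the auxiliary outliers are shuffled into the test batch. For rare outliers, we find the exact asymptotic power that can be guaranteed under false discovery rate (FDR) control, over all data distributions and all detectors that treat calibration and test data symmetrically. The answer is a finite-dimensional entropy program. A black-box procedure, FORAGE, attains it with finite-sample FDR control, and no procedure can guarantee more.

One consequence is a sharp threshold. Suppose that $\ell$ labeled outliers from the current distribution, in boundedly many categories, permit perfect detection of $m_1$ outliers among $m$ test points, with $n$ calibration inliers. If $\ell\log(m/m_1)$ is below $m_1\log(1+n/m)$ by any constant factor, then in every model power arbitrarily close to one is attainable without labels. If it is above, there are models in which no label-free procedure with FDR control reliably finds any fixed fraction of the outliers.

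## 1 INTRODUCTION

Out-of-distribution (OOD) testing screens a batch of observations against a reference sample of inliers, usually under FDR control. The analyst often also holds some confirmed anomalies, such as past intrusions or equipment faults, sorted into categories. These labels are expensive, and many methods are built to exploit them. A recent one is GLADE (Anonymous, 2026), which uses auxiliary categories to route observations to local scores learned on current data.

The analysis of GLADE gives two partial accounts of what the labels contribute. In a Gaussian model, a score that knows the groups beats every linear score with a single direction (its Theorem 2). For an unrestricted learner with unlimited data, routing adds nothing (its Proposition C.1). The basic question lies between these results. With the data at hand, and against every competitor, how much power can the labels be responsible for?

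We answer it by erasing the labels. A competitor receives the same observations, but is told neither which ones were auxiliary nor what their categories were. It can draw on a resource that GLADE withholds from its learner for the sake of validity: the *roles* of the observations as calibration or test points.

Two difficulties arise. First, guessing the labels creates exponentially many candidate scores. There are enough of them for the best-looking one to be overfitted by a constant amount, so uniform convergence fails. Second, the cost of a guess is not fixed, because each outlier that is located makes the remaining labels cheaper to guess. This feedback produces the threshold.

**Contributions.** We introduce FORAGE (FOrecast Roles And Guess Examples) and prove the following.

1. **Universal removal of labels.** FORAGE converts any role-blind detector into a label-free procedure with finite-sample FDR control and an explicit power guarantee. The guarantee needs no hypothesis class, smoothness or stability, and it allows arbitrary source–target shift.
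2. **A matching converse.** No label-free procedure has a better guarantee. The two bounds agree exactly at every FDR level, with at most one exception.
3. **Closed forms.** We obtain the threshold above, explicit power curves, and the value of the categories alone. Below the threshold, labels can only save computation to first order. Under a standard hardness assumption, they sometimes do.

**Related work.** (1) **Conformal outlier testing and transfer.** Conformal tests control the FDR with fixed scores (Bates et al., 2023), scores learned from pooled data (Marandon et al., 2024), and labeled outliers (Liang et al., 2024). Power theory covers the necessary calibration size (Mary & Roquain, 2022) and the error of learned scores (Marandon et al., 2024). Kalan & Kpotufe (2024) give minimax rates for outlier transfer over VC classes, and Chakraborty & Nandy (2026) give transfer thresholds for Gaussian clustering. Our result holds across all models and has exact constants.

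(2) **The value of labels.** Castelli & Cover (1996) compare labeled and unlabeled samples in mixture models. Blanchard et al. (2010) show that contaminated unlabeled data suffice for consistent novelty detection. Running a learner on guessed labeled subsamples goes back at least to Fischler & Bolles (1981), and Hopkins et al. (2022) use it for general black-box reductions. We start from that device. Exactness comes from how the guesses are combined and then refined.

(3) **Planted recovery and forecasting.** Given the pooled data, our task is to recover a planted subset. The closest result we know is that of Lee et al. (2025). They find the recovery curve of weakly dense planted subgraphs by peeling, and treat general planted families up to a constant factor in the noise level. Our forecaster uses defensive forecasting (Vovk et al., 2005) with randomized rounding (Kakade & Foster, 2008). Its guarantee is related to multicalibration (Hébert-Johnson et al., 2018) and calibeating (Foster & Hart, 2023). Our converse uses soft covering (Wyner, 1975; Cuff, 2016).

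## 2 TESTING AFTER THE LABELS ARE ERASED

### 2.1 PROBLEM SETUP

There are $n$ calibration inliers and a test batch of $m$ observations, with $m_0$ inliers and $m_1$ outliers. The auxiliary sample $\mathcal D_{\rm aux}$ consists of $\ell\ge1$ outliers, each with a category in $\{1,\dots,K\}$. Any further data, such as training inliers, is denoted by $\mathcal D_{\rm tr}$. A discovery set contains $\mathrm{TDC}$ test outliers and $V$ test inliers. We write $\mathrm{FDP}=V/\max\{1,V+\mathrm{TDC}\}$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

In statements about power, the observations are independent of each other and of $\mathcal D_{\rm tr}$. Inliers have law $P_0$ and test outliers have law $P_1$. The auxiliary pairs are identically distributed, with feature law $Q$. We say that the *overlap* is $\omega\in[0,1]$ if $P_1\ge\omega Q$ as measures. Thus $\omega=1$ means no shift, and $\omega=0$ allows any shift.

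The laws and the feature space may change with $m$. As $m\to\infty$, we assume

$$
\frac nm\to\nu\in(0,\infty),\quad \frac{m_1}{m}\to0,\quad \frac{m_1}{\log m}\to\infty,\quad
\frac{\ell\log(m/m_1)}{m_1}\to\tau,\quad \frac{\ell\log K}{m_1}\to\kappa, \tag{1}
$$

with $\tau,\kappa\in[0,\infty)$. In particular, $\ell=o(m_1)$.

**Definition 1 (Detector).** A *detector* is any algorithm that receives $\mathcal D_{\rm tr}$, $\mathcal D_{\rm aux}$, and the $n+m$ calibration and test observations in uniformly random order with roles hidden, and ranks these $n+m$ observations. It has *operating point* $(\beta,b)$ if some top segment of its ranking contains at least $(\beta-o_{\mathbb P}(1))m_1$ test outliers and at most $(b+o_{\mathbb P}(1))m_1$ test inliers.

The scores of GLADE, AdaDetect (Marandon et al., 2024) and split-conformal methods all define detectors. If such a method has power $\beta$ and false discovery proportion $\alpha_0$ in the limit, then one may take $b=\beta\alpha_0/(1-\alpha_0)$.

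**Definition 2 (Label-free procedure).** A *label-free procedure* receives $\mathcal D_{\rm tr}$, the calibration sample, and the $m+\ell$ test and auxiliary feature vectors shuffled together. It returns a subset of this merged batch. Only test points count toward $\mathrm{TDC}$ and $V$.

When $Q=P_1$, the merged batch is an ordinary test batch with $(1+o(1))m_1$ outliers. Our results then measure the value of having an auxiliary sample at all.

### 2.2 THE FORAGE PROCEDURE

The inputs are a detector, the numbers $\ell$ and $K$, a level $\alpha$, and a small tuning constant $\zeta>0$. The procedure does not need $m_1$, $\omega$, $\beta$ or $b$.

Index all $N=n+m+\ell$ observations in uniformly random order, and let $\mathcal T$ index the merged batch. Put $n'=\lceil\zeta^4n\rceil$. Split the calibration indices at random into $\mathcal C_1,\mathcal C_2,\mathcal C_3$, of sizes $n-2n',n',n'$. Let
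$$Y_i=\mathbf 1\{i\notin\mathcal C_1\},\qquad \hat p=1-|\mathcal C_1|/N .$$
If $n\le2n'$ or $\hat p+2\zeta\ge1$, report nothing.

**Step 1. Forecasting the roles.** Every outlier has $Y_i=1$, whereas the role of an inlier is random. A good forecast of $Y_i$ is therefore an outlier score.

Let $J=\lceil\zeta^{-4}\rceil$, and take equally spaced nodes $\hat p+\zeta=u_0<\dots<u_J=1-\zeta$. A forecast $f\in[\hat p,1-\zeta]$ is assigned a random *cell*. The cell is $0$ if $f\le u_0$. If $u_{j-1}<f\le u_j$, it is $j$ with probability $(f-u_{j-1})/(u_j-u_{j-1})$, and $j-1$ otherwise. The probability $\chi_j(f)$ of cell $j$ is continuous in $f$.

A *run* starts from a set $\Sigma$ of at most $\ell$ indices, which are guessed to be auxiliary. A *completion* of $\Sigma$ is an $\ell$-set of indices containing $\Sigma$, with a category for each. For every completion, call the detector with those points as its auxiliary sample and the other points as its pool. Use index order and fixed internal randomness. Let $\mathcal A_\Sigma$ collect all top segments of all these rankings, including the empty set.

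Let $\mathcal G$ consist of $J+1$ equally spaced points from $\hat p$ to $1-\zeta$. A *bettor* is a pair $(A,g)$ with $A\in\mathcal A_\Sigma$ and $g:\{0,\dots,J\}\times\{0,1\}\to\mathcal G$. Given forecast $f$ and cell $j$ at point $i$, it proposes
$$
g_i(j,f)=\begin{cases}f,& j=0\text{ and }i\notin A,\\ g(j,\mathbf 1\{i\in A\}),&\text{otherwise.}\end{cases}
$$
Each bettor starts with capital $W_0=1$. For $i=1,\dots,N$, let $f_i$ be the smallest solution of
$$
f=\frac{\sum_{(A,g)}W_{i-1}(A,g)\sum_j\chi_j(f)\,g_i(j,f)}{\sum_{(A,g)}W_{i-1}(A,g)}. \tag{2}
$$
A solution exists because the right side maps $[\hat p,1-\zeta]$ continuously into itself. Draw the cell $j_i$ of $f_i$, then read $Y_i$ and update
$$
W_i(A,g)=W_{i-1}(A,g)\,\frac{\phi(g_i(j_i,f_i),Y_i)}{\phi(f_i,Y_i)},\qquad \phi(f,y)=f^y(1-f)^{1-y}.
$$
The run returns the cells and the *visible set* $B(\Sigma)=\{i:j_i\ge1\}$.

**Step 2. Guessing examples inside the visible set.** Build a tree with $R=\lceil1/\zeta\rceil$ levels. A node is a sequence $(\Sigma_1,\dots,\Sigma_r)$ with $\Sigma_1=\varnothing$. Its children append any subset of $B(\Sigma_1)\cup\dots\cup B(\Sigma_r)$ of size at most $\ell$. The root has weight $1/R$, and the children of a node share its weight equally. The weights of all nodes then sum to one.

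Draw independent uniform marks $\xi_i\in[0,1]$. For each node and each $w\in\{0,1/N,\dots,1\}^J$, use the cells of the node's last run to form a candidate and its penalty:
$$
D=\{i:Y_i=1,\ j_i\ge1,\ \xi_i\le w_{j_i}\},\qquad x_D=\log\frac{N(N+1)^J}{\text{weight of the node}}.
$$

**Step 3. Selection and conformal calibration.** Bound the number of inliers in $D$ by
$$
\hat z(D)=\frac{N-|\mathcal C_1|}{n'}\Big(\sqrt{|D\cap\mathcal C_2|}+\sqrt{x_D}\Big)^2 .
$$
Among candidates with $\hat z(D)\le(1-\zeta)\alpha|D|$, let $\widehat D$ maximize $|D|-\hat z(D)$. Put $\widehat D=\varnothing$ if there is none. Report $\widehat D\cap\mathcal T$ if
$$
\frac{1+|\widehat D\cap\mathcal C_3|}{n'+1}\le\alpha\,\frac{|\widehat D\cap\mathcal T|-\ell}{m}, \tag{3}
$$
and report nothing otherwise.

## 3 THEORY: VALIDITY, RETAINED POWER, AND OPTIMALITY

### 3.1 Finite-sample validity

Validity needs neither independence nor (1).

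**Assumption 1 (Exchangeable inliers).** Given $\mathcal D_{\rm tr}$, $\mathcal D_{\rm aux}$ and the test outliers, the $n+m_0$ inliers are exchangeable.

**Theorem 1 (FDR control).** *Under Assumption 1, FORAGE has $\mathrm{FDR}\le\alpha m_0/m$, for every detector and every $\zeta$.*

### 3.2 The power that survives erasure

Put $p=1/(1+\nu)$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. A region with $sm_1$ test outliers and $tm_1$ test inliers holds about $\nu tm_1$ calibration points. Its excess of test points carries $m_1F(s,t)$ nats of evidence, where
$$
F(s,t)=\big(s+(1+\nu)t\big)\,\mathrm{kl}\Big(\frac{s+t}{s+(1+\nu)t}\,\Big\|\,p\Big).
$$
In particular $F(s,0)=s\log(1+\nu)$. We set $F(s,\infty)=0$.

A *profile* $\Pi$ is a finite table of nonnegative numbers $(s_{ja},t_{ja})$, indexed by $j=0,1,\dots$ and $a\in\{0,1\}$. We require $\sum s_{ja}=1$ and $t_{00}=\infty$, with all other entries finite. The entries are the outlier and inlier masses in a cross-classification of the batch:

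- The index $j$ is a cell that can be recognized without labels.
- Cell $0$ is the *bulk*, where outliers are lost among the inliers.
- The value $a=1$ marks the points selected by the labeled detector.

Write $s_j=s_{j0}+s_{j1}$ and $t_j=t_{j0}+t_{j1}$. Define
$$
I(\Pi)=\sum_{j\ge0}\big[F(s_{j0},t_{j0})+F(s_{j1},t_{j1})-F(s_j,t_j)\big],
$$
$$
\mathrm{ROC}_\Pi(v)=\max\Big\{\sum_{j\ge1}w_js_j:\ 0\le w_j\le1,\ \sum_{j\ge1}w_jt_j\le v\Big\}.
$$
The first quantity is the information about the roles that the detector has beyond the cells. The second is the power available from the cells with $vm_1$ false discoveries.

Define the *label budget*
$$
\Lambda(x)=\tau\min\{1,x/\omega\}+\kappa,
$$
where the minimum is read as $1$ if $\omega=0$. A profile is *feasible* if
$$
\sum_js_{j1}\ge\beta,\qquad \sum_jt_{j1}\le b,\qquad I(\Pi)\le\Lambda(s_0). \tag{4}
$$
Finally, for $v>0$, let
$$
\Gamma(v)=\inf\{\mathrm{ROC}_\Pi(v):\Pi\text{ feasible}\}. \tag{5}
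$$
By Lemma A.1, five cells besides the bulk suffice in (5). Fix $\alpha,\gamma\in(0,1)$ and write $\bar\alpha=\alpha/(1-\alpha)$.

**Theorem 2 (Retained power).** *Suppose that $\Gamma(\bar\alpha\gamma)>\gamma$. There is $\zeta_0>0$, depending only on $(\alpha,\gamma,\nu,\tau,\kappa,\omega,\beta,b)$, with the following property. Take any models satisfying (1) with overlap $\omega$, and any detector with operating point $(\beta,b)$. For every fixed $\zeta<\zeta_0$, FORAGE satisfies*
$$\mathbb P(\mathrm{TDC}\ge\gamma m_1)\to1 .$$

The proof explains the budget in (4). Guessing an auxiliary outlier that lies in the bulk costs $\log(m/m_1)$ nats. Guessing one in the visible set costs negligibly less than this is not needed: its cost is of smaller order, because that set has only $O(m_1)$ points. Guessing a category always costs $\log K$. Step 1 ensures that the detector's remaining advantage is at most the total cost. Step 2 repeats the process until the visible set stops gaining auxiliary points.

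### 3.3 No procedure guarantees more

**Theorem 3 (Converse).** *Suppose that $\Gamma(\bar\alpha\gamma)<\gamma$. There are sample sizes satisfying (1), finite families of models $\{\mathbb P_\theta\}$ with overlap $\omega$ and empty $\mathcal D_{\rm tr}$, and one detector with operating point $(\beta,b)$ in all of them, such that the following holds. Every label-free procedure with $\mathrm{FDR}\le\alpha$ on the family satisfies*
$$\limsup_{m\to\infty}\ \min_\theta\ \mathbb P_\theta(\mathrm{TDC}\ge\gamma m_1)<1 .$$

The competitor may know the family and use unlimited computation. The limit cannot be zero, since FDR control permits reporting everything with probability $\alpha$. Proposition A.1 gives a stronger form, which bounds true discoveries in terms of false ones with probability tending to one.

The function $\Gamma$ is nonnegative and concave. Hence $\Gamma(v)/v$ is nonincreasing, and it can be constant only on an initial interval. For all levels but at most one, the best power that can be guaranteed without labels is therefore exactly
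$$
\gamma^\star(\alpha)=\sup\{\gamma\in(0,1):\Gamma(\bar\alpha\gamma)>\gamma\},\qquad \sup\varnothing=0 .
$$

## 4 CLOSED FORMS AND CONSEQUENCES

**Detectors with full power.** The condition $\kappa=0$ below holds whenever $K$ is bounded.

**Corollary 1 (Threshold).** *Let $\beta=1$, $\kappa=0$ and $\tau,\omega>0$.*

*(i) If $\tau<F(\omega,b)$, let $r$ solve $F(1,r)=\tau/\omega$. Then $\Gamma(v)=\min\{v/b,\,1-b/r\}$, read as $1$ when $b=0$. Consequently $\gamma^\star(\alpha)=1-b/r$ for every $\alpha>b/(1+b)$.*

*(ii) If $\tau\ge F(\omega,b)$, then $\Gamma(v)\le1-\omega$ for all $v$.*

For a perfect detector, $b=0$. Erasure then costs no power as long as
$$
\ell\log(m/m_1)<\omega\,m_1\log(1+n/m)
$$
by a constant factor. At that boundary the guarantee falls from $1$ to at most $1-\omega$. Without shift, it falls to zero.

For an imperfect detector the decline is gradual. Take $\nu=\omega=1$ and $b=\alpha=0.1$. Then $\gamma^\star$ is about $0.9$ at $\tau=0.17$, about $0.5$ at $\tau=0.40$, and zero for $\tau\ge0.49$.

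**General detectors.** The plateau of $\Gamma$ is always determined by a single equation.

**Corollary 2 (Plateau).** *Let $\Gamma_\infty=\min\{y\in[0,\beta]:F(\beta-y,b)\le\Lambda(1-y)\}$. Then $\Gamma(v)\le\Gamma_\infty$ for all $v>0$, with equality when $v\ge b+\beta-\Gamma_\infty$.*

Thus $\gamma^\star(\alpha)=\Gamma_\infty$ whenever $\alpha>1-\Gamma_\infty/(\beta+b)$. Under arbitrary shift, with $\beta,b>0$, a small budget gives
$$\beta-\Gamma_\infty\sim\sqrt{2b(1+1/\nu)(\tau+\kappa)}.$$
In particular, labels have no first-order statistical value when $\ell\log(Km/m_1)=o(m_1)$.

**Categories alone.** GLADE's distinctive input is the division of known outliers into categories. Its value is given by the same program.

**Corollary 3 (Value of categories).** *Suppose that only the categories are erased, so that the competitor knows which observations are auxiliary. Allow any $Q$, and drop the condition involving $\tau$ from (1). Then Theorems 1–3 hold with $\Lambda\equiv\kappa$, for the variant of FORAGE in Appendix B.3.*

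Here $K$ may be fixed, with $\ell$ proportional to $m_1$. Once $\ell\log K$ exceeds $m_1\log(1+n/m)$ by a constant factor, categories can raise the attainable power from zero to one. This separation holds against every method that sees the same outliers without their categories.

**Computation.** FORAGE takes exponential time. This is unavoidable under the following form of the learning-parity-with-noise assumption over large fields (see Ishai et al., 2009).

**Assumption 2.** Let $q\in[d^3,2d^3]$ be prime and let $\theta$ be uniform in $\mathbb F_q^d$. Consider polynomially many independent pairs $(u,\langle\theta,u\rangle+e)$, where $u$ is uniform, and $e$ is zero with probability $1/2$ and uniform otherwise. Every polynomial-time algorithm distinguishes them from uniform pairs with advantage $o(1)$.

**Proposition 1 (Labels can save computation).** *There is a family of models with $\tau=\kappa=0$ and $\omega=1$ in which a polynomial-time detector has operating point $(1,0)$, so that $\Gamma\equiv1$. Under Assumption 2, no polynomial-time label-free procedure controls the FDR at a level $\alpha<1$ under Assumption 1 and also has $\mathbb P(\mathrm{TDC}\ge\gamma m_1)\to1$ uniformly on the family for some $\gamma>0$.*

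## 5 DISCUSSION

Auxiliary labels and calibration roles supply information that can be measured on one scale, and (4) states exactly how far one can replace the other. When the label budget is large, structural transfer can beat every label-free method. When it is negligible, any first-order advantage comes from the competitor's restricted form or running time.

The results are asymptotic and describe the worst case over models. A particular model may retain more power, and our extremal models have exponentially many features. The detector must be blind to the roles. GLADE's primary experiments have 20% outliers and auxiliary samples comparable to or larger than $m_1$, so they lie outside (1). We report no experiments. It remains open to find the exact curve when outliers are not rare, and to identify model classes in which labels can be removed efficiently.

## A MAIN THEORETICAL RESULTS AND PROOFS

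The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Binomial Chernoff bounds therefore apply to it. Since $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$, a hypergeometric variable $X$ with mean $\mu$ satisfies
$$
\mathbb P\big(|\sqrt X-\sqrt\mu|>\sqrt x\big)\le2e^{-x}. \tag{6}
$$

Throughout, $E^\star$ indexes the auxiliary points, and $H$ indexes the auxiliary points together with the test outliers.

### A.1 Finite-sample FDR control

*Proof of Theorem 1.* Condition on the indexed features, $\mathcal D_{\rm tr}$, $H$, $E^\star$, $\mathcal C_1$, $\mathcal C_2$ and the internal randomness. Then $\widehat D$ is fixed, and $\mathcal C_3$ is a uniform $n'$-subset of the remaining $m_0+n'$ inliers. Let $z$ of these inliers lie in $\widehat D$, and put $c=|\widehat D\cap\mathcal C_3|$.

If (3) holds, at least $m(1+c)/\{\alpha(n'+1)\}$ test points are reported, of which $z-c$ are inliers. Thus
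$$\mathrm{FDP}\le\frac{\alpha(n'+1)}{m}\cdot\frac{z-c}{1+c}.$$
By Vandermonde's identity,
$$
\mathbb E\,\frac{z-c}{1+c}=\sum_{k\ge0}\frac{\binom z{k+1}\binom{m_0+n'-z}{n'-k}}{\binom{m_0+n'}{n'}}\le\frac{\binom{m_0+n'}{n'+1}}{\binom{m_0+n'}{n'}}=\frac{m_0}{n'+1}.\qquad\square
$$

### A.2 Properties of the entropy program

The formula for $F$ makes sense on the cone $\{t\ge0,\ s+t\ge0\}$. With $z=s+(1+\nu)t$, it is the relative entropy between $(s+t,\nu t)$ and $(pz,(1-p)z)$. Both vectors are linear in $(s,t)$. Hence $F$ is nonnegative, convex, positively homogeneous and subadditive, and $F(0,t)=0$.

For $s,t>0$ and $q=(s+t)/z$,
$$\partial_sF=\log(q/p)>0,\qquad \partial_tF=-(1+\nu)\,\mathrm{kl}(p\|q)<0.$$
Also $F(s,t)\sim\nu s^2/\{2(1+\nu)t\}$ as $s/t\to0$, so $F$ is continuous on $[0,1]\times[0,\infty]$.

Linear programming duality gives
$$
\mathrm{ROC}_\Pi(v)=\min_{\lambda\ge0}\{\lambda v+U_\lambda\},\qquad U_\lambda=\sum_{j\ge1}(s_j-\lambda t_j)_+ . \tag{7}
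$$

Call a profile *$\eta$-feasible* if each inequality in (4) holds up to $\eta$. Let $\Gamma_\eta$ be the corresponding infimum. Write $I_j$ for the $j$th term of $I(\Pi)$.

**Lemma A.1.** *For $\eta\ge0$, five cells besides the bulk suffice in the definition of $\Gamma_\eta(v)$. For $v>0$, $\Gamma_\eta(v)\uparrow\Gamma(v)$ as $\eta\downarrow0$.*

*Proof.* Fix a profile and a minimizer $\lambda$ in (7). Attach to each cell $j\ge1$ the vector
$$(s_j,\ s_{j1},\ t_{j1},\ I_j,\ (s_j-\lambda t_j)_+).$$
Rescaling a cell rescales its vector. By Carathéodory's theorem for cones, at most five rescaled cells have the same vector sum. This replacement preserves the constraints, and by (7) it does not increase $\mathrm{ROC}_\Pi(v)$.

Now take nearly optimal five-cell profiles along $\eta\downarrow0$, and pass to a subsequence on which all entries converge. Only the entries $t_{j0}$ can tend to infinity. For a cell where this happens, $I_j$ tends to $F(s_{j1},t_{j1})$.

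Merge all such cells into the bulk. By subadditivity this does not increase $I$, and it does not decrease $s_0$. The resulting profile is feasible because $\Lambda$ is continuous and nondecreasing.

Let $w$ be optimal for this limit profile. For each $\epsilon>0$, the weights $(1-\epsilon)w$, extended by zero, are eventually admissible along the subsequence. Hence $\lim\Gamma_\eta(v)\ge\Gamma(v)$. The reverse inequality is immediate. $\square$

### A.3 Retained power

Fix $\zeta\le\min\{p,(1-p)/8\}$. Constants denoted by $C$ depend only on $(\nu,\tau,\kappa,b)$. Note that $\hat p=p+2\zeta^4(1-p)+o(1)$.

Let $\mathcal F$ be generated by the indexed features, $\mathcal D_{\rm tr}$, $H$, $E^\star$, the true categories and the detector's randomness. Given $\mathcal F$, the inliers are divided uniformly at random among the three folds and the test batch.

The true completion reproduces the labeled detector in distribution. Call its top segments *true segments*. They are $\mathcal F$-measurable, and they belong to $\mathcal A_\Sigma$ for every $\Sigma\subseteq E^\star$.

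Let $A^\star$ be a true segment that realizes the operating point. By Hoeffding's inequality and a union bound, with probability tending to one, every true segment with $z$ inliers has at least $zm_0/(n+m_0)-\sqrt{z\log N}$ test inliers. Since $\log N=o(m_1)$,
$$
|A^\star\cap H|\ge(\beta-o_{\mathbb P}(1))m_1,\qquad |A^\star\setminus H|\le((1+\nu)b+o_{\mathbb P}(1))m_1. \tag{8}
$$

For a run $\Sigma\subseteq E^\star$ and a true segment $A$, let
$$S_{ja}=\{i:j_i=j,\ \mathbf 1\{i\in A\}=a\}.$$
Write $h_{ja}=|S_{ja}\cap H|$, $z_{ja}=|S_{ja}\setminus H|$ and $N_{ja}=h_{ja}+z_{ja}$.

**Lemma A.2 (Cells do not overfit).** *Uniformly over $\Sigma\subseteq E^\star$, true segments $A$ and pairs $(j,a)$,*
$$\Big|\sum_{i\in S_{ja}}Y_i-h_{ja}-\hat p\,z_{ja}\Big|\le o_{\mathbb P}(1)\,(m_1+z_{ja}).$$

*Proof.* Condition on $\mathcal F$. First let the inliers' $Y_i$ be independent Bernoulli variables with mean $p'=1-|\mathcal C_1|/(n+m_0)=\hat p+o(1)$. The true law is this law conditioned on the sum taking its modal value, an event of probability at least $1/(N+1)$.

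Membership of $i$ in $S_{ja}$ is decided before $Y_i$ is read. Put $X=\sum_{i\in S_{ja}\setminus H}(Y_i-p')$. Applying Hoeffding's lemma successively gives $\mathbb E\exp(\pm8\eta X-8\eta^2z_{ja})\le1$. Therefore
$$\mathbb P\{|X|>\eta(m_1+z_{ja})\}\le2e^{-8\eta^2m_1}.$$
There are at most $2^{\ell+1}(N+1)(J+1)=e^{o(m_1)}$ sets to consider. The union bound and the conditioning are thus harmless for every fixed $\eta>0$. $\square$

Take $A=A^\star$, and define the profile $\Pi_\Sigma$ by
$$s_{ja}=\frac{h_{ja}}{|H|},\qquad t_{ja}=\frac{z_{ja}}{(1+\nu)|H|},$$
except that $t_{00}=\infty$.

**Lemma A.3 (One run).** *With probability tending to one, every $\Sigma\subseteq E^\star$ satisfies*
$$|B(\Sigma)|\le C\zeta^{-2}m_1,\qquad I(\Pi_\Sigma)\le\tau(1-|\Sigma|/\ell)+\kappa+C\zeta .$$

*Proof.* **Upper bound on capital.** Put $x=\ell-|\Sigma|$. There are at most $\binom NxK^\ell(N+1)(J+1)^{2J+2}$ bettors. Uniformly in $x\le\ell$,
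$$\log\binom Nx\le x\log(m/m_1)+\ell\log(Cm_1/\ell)=x\log(m/m_1)+o(m_1).$$

The function $\phi(\cdot,y)$ is affine. By (2), for any fixed sequence $Y$, the total capital is therefore a martingale in the rounding randomness. Apply Markov's inequality with the factor $Ne^\ell$, and take a union bound over the $2^\ell$ sets $\Sigma$. With probability at least $1-1/N$, every bettor in every such run has
$$
\log W_N(A,g)\le\{\tau(1-|\Sigma|/\ell)+\kappa+o(1)\}\,m_1. \tag{9}
$$

**Lower bound on capital.** Let $A$ be a true segment, and write $B=B(\Sigma)$. Set $\bar u_0=\hat p$ and $\bar u_j=u_j$ for $j\ge1$.

In a cell $j\ge1$ we have $|f_i-\bar u_j|\le\zeta^4$. The function $\log\phi(\cdot,y)$ is $\zeta^{-1}$-Lipschitz on $[\hat p,1-\zeta]$. Replacing $f_i$ by $\bar u_j$ thus costs at most $\zeta^3$ per point. In $S_{01}$ we have $|f_i-\hat p|\le2\zeta$, and the replacement costs at most $C\zeta$ per point. Points of $S_{00}$ leave the capital unchanged.

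Omit empty sets, and put $q_{ja}=(h_{ja}+\hat pz_{ja})/N_{ja}\ge\hat p$. Lemma A.2 gives, uniformly in $\Sigma$, $A$ and $g$,
$$
\begin{aligned}
\log W_N(A,g)\ge{}&\sum_{(j,a)\ne(0,0)}N_{ja}\big[\mathrm{kl}(q_{ja}\|\bar u_j)-\mathrm{kl}(q_{ja}\|g(j,a))\big]\\
&-\zeta^3|B|-C\zeta|A|-o_{\mathbb P}(1)(m_1+|A|+|B|).
\end{aligned}\tag{10}
$$

**Size of the visible set.** Take $A=\varnothing$ and $g\equiv\hat p$. By Pinsker's inequality, the term of cell $j\ge1$ in (10) is
$$h_{j0}\log(\hat p/u_j)+z_{j0}\,\mathrm{kl}(\hat p\|u_j)\ge-Ch_{j0}+2\zeta^2z_{j0}.$$
Comparison with (9) gives $(2\zeta^2-\zeta^3-o_{\mathbb P}(1))|B|\le Cm_1$. This proves the first claim.

**Information.** Take $A=A^\star$, and let $g(j,a)$ be the grid point nearest to $q_{ja}$. There are two cases.

- If $q_{ja}\le1-\zeta$, then $\mathrm{kl}(q_{ja}\|g(j,a))\le\zeta^3$.
- If $q_{ja}>1-\zeta$, this divergence is at most $-\log(1-\zeta)\le2\zeta$. Moreover $(1-\hat p)z_{ja}<\zeta N_{ja}$, so $N_{ja}\le2h_{ja}$.

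By (8) and the first claim, all subtracted terms in (10) total at most $C\zeta m_1$.

For $j\ge1$, let $N_j=N_{j0}+N_{j1}$, and let $q_j$ be the weighted mean of $q_{j0}$ and $q_{j1}$. For every $u$,
$$\sum_aN_{ja}\mathrm{kl}(q_{ja}\|u)=\sum_aN_{ja}\mathrm{kl}(q_{ja}\|q_j)+N_j\mathrm{kl}(q_j\|u).$$
Using this at $u=u_j$ and at $u=\hat p$ gives
$$\sum_aN_{ja}\mathrm{kl}(q_{ja}\|u_j)\ge\sum_aN_{ja}\mathrm{kl}(q_{ja}\|\hat p)-N_j\mathrm{kl}(q_j\|\hat p).$$

Each divergence on the right, and the one for $S_{01}$, has the form $\mathrm{kl}(\hat p+(1-\hat p)\pi\|\hat p)$, where $\pi$ is the fraction of the set lying in $H$. Near $p$, this expression is Lipschitz in $\hat p$, uniformly in $\pi\in[0,1]$. Replacing $\hat p$ by $p$ therefore costs at most $C\zeta^4(|B|+|A^\star|)\le C\zeta^2m_1$.

After this replacement the terms sum to exactly $|H|\,I(\Pi_\Sigma)$. Hence
$$\log W_N(A^\star,g)\ge|H|\,I(\Pi_\Sigma)-C\zeta m_1,$$
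and (9) completes the proof. $\square$

**Lemma A.4 (A good node).** *With probability tending to one, some node of weight $e^{-o(m_1)}$ has a last run $\Sigma\subseteq E^\star$ for which $\Pi_\Sigma$ is $C\zeta$-feasible.*

*Proof.* The first two constraints follow from (8). If $\tau=0$ or $\omega=0$, the root satisfies the third by Lemma A.3. Assume otherwise, so that $\ell\to\infty$.

Write $P_1=\omega Q+(1-\omega)P'$, and generate the test outliers from this mixture. Let $G$ consist of $E^\star$ and the test outliers drawn from $Q$. Then $|G|\ge(\omega-o_{\mathbb P}(1))|H|$.

Condition on the indexed features, $\mathcal D_{\rm tr}$, $H$, $G$, the folds and the internal randomness, but not on $E^\star$ or the categories. The map $\Sigma\mapsto B(\Sigma)$ is now fixed, and $E^\star$ is a uniform $\ell$-subset of $G$.

Follow the path
$$\Sigma_1=\varnothing,\qquad \bar B_r=\bigcup_{k\le r}B(\Sigma_k),\qquad \Sigma_{r+1}=E^\star\cap\bar B_r .$$
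Put $\bar B_0=\varnothing$ and $x_r=|G\setminus\bar B_r|/|G|$.

The sets $\Sigma_1,\dots,\Sigma_r$ determine $\bar B_r$ and reveal exactly $E^\star\cap\bar B_{r-1}$. Given them, the rest of $E^\star$ is uniform in $G\setminus\bar B_{r-1}$. Thus $|E^\star\setminus\bar B_r|$ is hypergeometric, with mean $|E^\star\setminus\bar B_{r-1}|\,x_r/x_{r-1}$ and variance at most $\ell$. It is zero if $x_{r-1}=0$. By induction,
$$1-|\Sigma_r|/\ell=x_{r-1}+o_{\mathbb P}(1),\qquad r\le R.$$

The numbers $x_r$ are nonincreasing in $[0,1]$, so some $r\le R$ has $x_{r-1}\le x_r+\zeta$. Every point of $G\setminus\bar B_r$ lies in the bulk of run $\Sigma_r$. For that run, therefore,
$$x_r\le\min\{1,s_0/\omega\}+o_{\mathbb P}(1).$$
Lemma A.3 now gives $I(\Pi_{\Sigma_r})\le\Lambda(s_0)+C\zeta$.

Finally, $|\bar B_k|\le CR\zeta^{-2}m_1$ along the path. Each node on it has at most $(CR\zeta^{-2}m_1/\ell)^\ell=e^{o(m_1)}$ children, and the depth is fixed. $\square$

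*Proof of Theorem 2.* Put $v=\bar\alpha\gamma$, and fix $\gamma<\gamma'<\Gamma(v)$. By Lemmas A.1 and A.4, for small $\zeta$ the good node has $\mathrm{ROC}_{\Pi_\Sigma}(v)\ge\gamma'$ with probability tending to one.

Round its optimal weights down to multiples of $1/N$, and let $D^\star$ be the resulting candidate. The marks are independent of these weights. Lemma A.2 and Chebyshev's inequality give
$$
|D^\star\cap H|\ge(\gamma'-o_{\mathbb P}(1))m_1,\qquad |D^\star\setminus H|\le\{(1+2\nu\zeta^4)v+o_{\mathbb P}(1)\}m_1 .
$$
We have $v/(v+\gamma')<\alpha$. For small $\zeta$, it follows that $|D^\star\setminus H|\le(1-2\zeta)\alpha|D^\star|$ with probability tending to one.

Given the indexed features, $\mathcal D_{\rm tr}$, $H$, $Y$ and the internal randomness, all candidates and penalties are fixed. The fold $\mathcal C_2$ is uniform among the $m_0+2n'$ inliers with $Y_i=1$. Also $\sum_De^{-x_D}\le1/N$. By (6), with probability at least $1-2/N$, every candidate satisfies
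$$
|D\setminus H|\le\hat z(D)\le\frac{N-|\mathcal C_1|}{n'}\Big(\sqrt{\frac{n'|D\setminus H|}{m_0+2n'}}+2\sqrt{x_D}\Big)^2 .
$$
Since $x_{D^\star}=o(m_1)$, we get $\hat z(D^\star)=|D^\star\setminus H|+o_{\mathbb P}(m_1)$. So $D^\star$ is eligible in Step 3. The selected set then satisfies
$$
|\widehat D\cap H|\ge(\gamma'-o_{\mathbb P}(1))m_1,\qquad |\widehat D\setminus H|\le(1-\zeta)\alpha|\widehat D| .
$$

Let $V'$ count the test inliers in $\widehat D$. Under the conditioning of Appendix A.1, Chebyshev's inequality gives
$$\frac{m(1+|\widehat D\cap\mathcal C_3|)}{n'+1}=V'+o_{\mathbb P}(|\widehat D|).$$
Since $\ell=o(m_1)$, condition (3) becomes
$$\alpha|\widehat D\cap H|-(1-\alpha)V'\ge o_{\mathbb P}(|\widehat D|).$$
The left side is at least $\zeta\alpha(1-\alpha)|\widehat D|$. With probability tending to one the set is therefore reported, and $\mathrm{TDC}\ge|\widehat D\cap H|-\ell\ge\gamma m_1$. $\square$

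### A.4 The converse

**Proposition A.1.** *Let $\Pi$ be feasible with $I(\Pi)<\Lambda(s_0)$, and take any sample sizes satisfying (1). There are models $\theta=1,\dots,M$ with overlap $\omega$ and empty $\mathcal D_{\rm tr}$, and a detector with operating point $(\beta,b)$ in all of them, with the following property. For all $\lambda,\eta>0$, uniformly over label-free procedures,*
$$\frac1M\sum_\theta\mathbb P_\theta\{\mathrm{TDC}-\lambda V>(U_\lambda+\eta)m_1\}\to0 .$$

*Proof.* **The models.** Delete empty cells $j\ge1$. Replace $t_{00}=\infty$ by a finite positive value so large that
$$I'=I(\Pi)+F(s_{00},t_{00})<\Lambda(s_0).$$
Fix $I'<r_1<r_2<\Lambda(s_0)$, and put $M=\lceil e^{r_2m_1}\rceil$.

Choose probabilities $\rho_{ja}$ with $\omega\rho_{ja}\le s_{ja}$ and $\rho_{00}+\rho_{01}=\min\{1,s_0/\omega\}$. For $\omega>0$, this is done by filling the bulk first. For $\omega=0$, take $\rho_{00}=1$.

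A feature vector is $(j;a_1,\dots,a_M;k_1,\dots,k_M)$, with $a_\theta\in\{0,1,*\}$ and $k_\theta\in\{1,\dots,K\}$. In model $\theta$, the pair $(j,a_\theta)$ has the following law.

| Observation | Probability of $(j,a)$, $a\in\{0,1\}$ | Probability of $(0,*)$ |
|---|---|---|
| Inlier | $t_{ja}m_1/m$ | the remainder |
| Test outlier | $s_{ja}$ | $0$ |
| Auxiliary outlier | $\rho_{ja}$ | $0$ |

Let $\mu$ be the mixture of these three laws with weights $(n+m_0,m_1,\ell)/N$. Given $j$, draw the other coordinates $a_{\theta'}$ independently from $\mu(\cdot\mid j)$. The keys $k_1,\dots,k_M$ are independent and uniform. The category of an auxiliary point is $k_\theta$. By construction, $P_1\ge\omega Q$.

**The detector.** Find an index $\theta'$ such that every auxiliary point has $a_{\theta'}\ne*$ and has category $k_{\theta'}$. Rank the points with $a_{\theta'}=1$ first.

The true index passes this check. If $\ell_0$ auxiliary points lie in the bulk, a wrong index passes with conditional probability at most
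$$K^{-\ell}(Cm_1/m)^{\ell_0}=\exp\{-(\Lambda(s_0)+o_{\mathbb P}(1))m_1\},$$
where $C$ now depends on the profile. Since $r_2<\Lambda(s_0)$, the true index is unique with probability tending to one. The law of large numbers then gives the operating point.

**Independent types.** Give each of $N$ points an independent type: calibration inlier, test inlier, test outlier or auxiliary outlier, with probabilities $(n,m_0,m_1,\ell)/N$. The actual experiment is this one conditioned on the modal type counts, an event of probability at least $(N+1)^{-3}$. It thus suffices to prove a bound $e^{-\Omega(m_1)}$ with independent types. Let the procedure report nothing when the sample sizes are wrong.

In this proof, put $Y_i=1$ if point $i$ is not a calibration point. For $S\subseteq\{i:Y_i=1\}$, call $S$ *exceptional* if
$$(1+\lambda)|S\cap H|-\lambda|S|>(U_\lambda+\eta)m_1 .$$
For a reported set, the left side is at least $\mathrm{TDC}-\lambda V$. We must show that the reported set is rarely exceptional.

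**Sets chosen from the cells alone.** Let $\mathcal Z=(j_i,Y_i)_{i\le N}$. Its law does not depend on $\theta$. Given $\mathcal Z$, the points with $Y_i=1$ belong to $H$ independently. Their probabilities are $s_j/(s_j+t_j)+o(1)$ in cell $j\ge1$, and $O(m_1/m)$ in the bulk.

Fix a small $\eta'>0$. Call $\mathcal Z$ *typical* if every cell $j\ge1$ has at most $(s_j+t_j+\eta')m_1$ points with $Y_i=1$. This event has probability $1-e^{-\Omega(m_1)}$.

Take a typical $\mathcal Z$ and a fixed $S$. If $\eta'$ is small enough, the conditional mean of $(1+\lambda)|S\cap H|-\lambda|S|$ is at most $(U_\lambda+\eta/2)m_1$, because bulk points contribute negatively. The conditional variance is $O(m_1)$. Bernstein's inequality gives, uniformly in $S$,
$$
\mathbb P_\theta(S\text{ exceptional}\mid\mathcal Z)\le\epsilon_m=e^{-\Omega(m_1)}. \tag{11}
$$

**The likelihood ratio.** Under every $\mathbb P_\theta$, the coordinates $a_1,\dots,a_M$ of a point are independent given its cell, each with law $\mu(\cdot\mid j)$. Put
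$$y_{ja}=\mathbb P_\theta(Y=1\mid j,a_\theta=a),\qquad y_j=\mathbb P_\theta(Y=1\mid j).$$
Let $\mathbb P_\circ$ have the same feature law, but draw $Y$ with probability $y_j$ given the features. The likelihood ratio of the observed data is
$$L_\theta=\prod_i\frac{\phi(y_{j_ia_{i\theta}},Y_i)}{\phi(y_{j_i},Y_i)}.$$
With $p'=m_0/(n+m_0)\to p$,
$$
\mathbb E_\theta\log L_\theta=N\sum_{j,a}\mu(j,a)\,\mathrm{kl}(y_{ja}\|p')-N\sum_j\mu(j)\,\mathrm{kl}(y_j\|p')=(I'+o(1))m_1 .
$$
Here we used $y_{0*}=p'$ and $y_0-p'=O(m_1/N)$.

The summands of $\log L_\theta$ are independent and bounded above by a constant. Each has second moment $O(m_1/N)$. Indeed, the summand is $O(m_1/N)$ at $(0,*)$. All other values have total probability $O(m_1/N)$ and give a bounded conditional second moment. The one-sided Bernstein inequality yields
$$\mathbb P_\theta(L_\theta>\bar L)=e^{-\Omega(m_1)},\qquad \bar L=e^{r_1m_1}.$$

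**Soft covering.** For fixed $S$, define
$$Z_\theta(S)=L_\theta\,\mathbf 1\{L_\theta\le\bar L\}\;\mathbb P_\theta(S\text{ exceptional}\mid\text{observed data}).$$
This variable depends only on $\mathcal Z$ and the column $(a_{i\theta})_i$. Under $\mathbb P_\circ$, given a typical $\mathcal Z$, the variables $Z_1(S),\dots,Z_M(S)$ are therefore independent. They lie in $[0,\bar L]$ and, by (11), have means at most $\epsilon_m$.

Use $e^x\le1+2x$ on $[0,1]$, and apply Jensen's inequality to the maximum over at most $2^N$ sets. This gives
$$
\mathbb E_\circ\Big[\max_S\sum_\theta\frac{Z_\theta(S)}{\bar L}\,\Big|\,\mathcal Z\Big]\le N+\frac{2M\epsilon_m}{\bar L}.
$$
By change of measure, any procedure $\widehat S$, randomized or not, satisfies
$$
\frac1M\sum_\theta\mathbb P_\theta(\widehat S\text{ exceptional})\le\mathbb P(\mathcal Z\text{ atypical})+\mathbb P_1(L_1>\bar L)+\frac{N\bar L}{M}+2\epsilon_m .
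$$
Every term on the right is $e^{-\Omega(m_1)}$. $\square$

*Proof of Theorem 3.* Choose a feasible $\Pi$ with $\mathrm{ROC}_\Pi(\bar\alpha\gamma)<\gamma$. By (7) and continuity, there are $\lambda,\eta>0$ with
$$U_\lambda+\eta+\lambda\bar\alpha\gamma<\gamma.$$

For each integer $k\ge1$, the information constraint is strict for the parameters $\tau_k=\tau+1/k$ and $\kappa_k=\kappa+1/k$. Apply Proposition A.1 with
$$n=\lceil\nu m\rceil,\quad m_1=\lceil m/\log m\rceil,\quad \ell=\lceil\tau_km_1/\log(m/m_1)\rceil,\quad K=\lceil e^{\kappa_km_1/\ell}\rceil.$$
Now let $k$ grow slowly enough with $m$. Then (1) holds with the original parameters, the detector retains its operating point, and the probability in the proposition still tends to zero.

Outside that event, $\mathrm{TDC}\ge\gamma m_1$ implies
$$\frac V{\mathrm{TDC}}\ge\frac{1-(U_\lambda+\eta)/\gamma}{\lambda}>\bar\alpha.$$
Hence $\mathrm{FDP}\ge\alpha'$ for a constant $\alpha'>\alpha$. FDR control now gives
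$$\frac1M\sum_\theta\mathbb P_\theta(\mathrm{TDC}\ge\gamma m_1)\le\alpha/\alpha'+o(1).\qquad\square$$

## B SUPPLEMENTARY RESULTS AND PROOFS

Call a cell *clean* if $t_j=0$ and $s_{j0}=0$.

### B.1 The threshold

*Proof of Corollary 1.* For (ii), take $s_{01}=\omega$ and $t_{01}=b$, and put the remaining outliers in a clean cell. This profile is feasible, and its ROC is constantly $1-\omega$.

For (i), put $\psi(x)=F(1,x)$. This function is convex and strictly decreasing. The hypothesis gives $r>b/\omega\ge b$. Let $d=-\psi'(r)>0$.

In a feasible profile, every $s_{j0}$ vanishes. Ignore cells with $s_j=0$. Put $r_j'=t_{j1}/s_j$ and $r_j=t_j/s_j$, so that $r_j'\le r_j$ and $r_0=\infty$. Since $\Lambda(s_0)\le s_0\psi(r)$, feasibility implies
$$s_0\{\psi(r_0')-\psi(r)\}+\sum_{j\ge1}s_j\{\psi(r_j')-\psi(r_j)\}\le0 .$$
By convexity and monotonicity, each bracket is at least $d(\min\{r_j,r\}-r_j')$. Hence
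$$\sum_js_j\min\{r_j,r\}\le b.$$

Let the cells with $r_j<r$ have outlier mass $y$ and inlier mass $v'$. The last inequality reads $v'+r(1-y)\le b$. It gives $y\ge1-b/r$ and $v'\le by$. Giving these cells a common weight shows that
$$\mathrm{ROC}_\Pi(v)\ge\min\{v/b,\,1-b/r\}.$$

Two feasible profiles give the matching upper bounds. The first is a single cell with $(s_{11},t_{11})=(1,b)$. The second has $(s_{01},t_{01})=(b/r,b)$, with the remaining outliers in a clean cell. $\square$

### B.2 The plateau

*Proof of Corollary 2.* For the upper bound, take a clean cell of mass $\Gamma_\infty$, with $s_{01}=\beta-\Gamma_\infty$, $t_{01}=b$ and $s_{00}=1-\beta$.

For the lower bound, assume $\Gamma_\infty>0$. By continuity,
$$F(\beta-\Gamma_\infty,b)=\Lambda(1-\Gamma_\infty).$$
Take a feasible profile with no empty cells. For $j\ge1$, put $w_j=(s_{j1}+t_{j1})/(s_j+t_j)$.

The term $I_j$ is the unnormalized mutual information of a $2\times2$ table, with test masses $s_{ja}+t_{ja}$ and calibration masses $\nu t_{ja}$. Computing it in the other direction gives
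$$I_j=\min_u\big\{(s_j+t_j)\,\mathrm{kl}(w_j\|u)+\nu t_j\,\mathrm{kl}(t_{j1}/t_j\|u)\big\}.$$
Lowering the coefficient $s_j+t_j$ to $t_j$ can only decrease this minimum. The result is the information of the table in which $(s_{j1},s_{j0})$ is replaced by $(\sigma_j,-\sigma_j)$, where $\sigma_j=s_{j1}-w_js_j$. Since $F\ge0$ and $F(0,t_j)=0$, we get $I_j\ge F(\sigma_j,t_{j1})$. This also holds when $t_j=0$, because then $\sigma_j=0$.

Let $y=\sum_{j\ge1}w_js_j\le1-s_0$, and write $\beta'=\sum_js_{j1}$ and $b'=\sum_jt_{j1}$. By subadditivity,
$$F(\beta'-y,b')\le I(\Pi)\le\Lambda(1-y).$$
We have $\beta'\ge\beta$ and $b'\le b$. Monotonicity of $F$ first gives $y\ge\Gamma_\infty$. Then $\Lambda(1-y)\le F(\beta-\Gamma_\infty,b)$, and monotonicity gives $\beta'-y\le\beta-\Gamma_\infty$. Finally,
$$\sum_{j\ge1}w_jt_j\le\beta'+b'-y\le b+\beta-\Gamma_\infty .$$
So $w$ is admissible for every $v\ge b+\beta-\Gamma_\infty$, and it has power at least $\Gamma_\infty$. $\square$

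### B.3 Categories alone

*Proof of Corollary 3.* Keep the auxiliary points outside the pool. Thus $N=n+m$, the set $H$ consists of the test outliers, and the term $-\ell$ is dropped from (3). A completion is now only an assignment of categories, and FORAGE uses only the root.

There are $K^\ell$ completions, so (9) holds with right side $(\kappa+o(1))m_1$. No union bound over $\Sigma$ is needed. The proof of Lemma A.3 gives $I(\Pi)\le\kappa+C\zeta$. The remaining arguments for Theorems 1 and 2 are unchanged.

For the converse, let auxiliary feature vectors have uniform keys and constant other coordinates, with category $k_\theta$. Without their categories they are independent of $\theta$, so they count as internal randomness of the competitor. Omit them from $\mu$ and from the pool.

The detector checks only the keys, and a wrong index passes with probability $K^{-\ell}$. The proof of Proposition A.1 then applies with $\Lambda\equiv\kappa$. In the proof of Theorem 3, fix any $K\ge2$ and take $\ell=\lceil\kappa_km_1/\log K\rceil$. $\square$

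### B.4 Computation

*Proof of Proposition 1.* Let $P_0$ be uniform on $\mathbb F_q^{d+1}$. Let $P_1=Q$ be uniform on the hyperplane $\{(u,\langle\theta,u\rangle)\}$. Take $K=1$, $\ell=2d$, $n=m=d^3$, and any $m_1\in[d^2/2,2d^2]$. Then (1) holds with $\tau=\kappa=0$.

Gaussian elimination recovers $\theta$ from the auxiliary sample with probability tending to one. The hyperplane contains at most one test inlier in expectation. The operating point is therefore $(1,0)$, and Corollary 2 gives $\Gamma\equiv1$.

Suppose that a procedure as in the statement exists. Given $m+\ell$ challenge pairs from Assumption 2, keep each with probability $2/d$ and replace the others by uniform pairs. Generate a uniform calibration sample and run the procedure. Accept if it reports more than $\ell$ points.

For structured challenges, each point comes independently from $P_1$ with probability $1/d$, and from $P_0$ otherwise. With probability tending to one, the number of the former is $\ell+m_1$ for some $m_1$ in the stated range. The acceptance probability thus tends to one.

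For uniform challenges, Assumption 1 holds with $m_1=0$. Acceptance then forces $\mathrm{FDP}=1$, so it has probability at most $\alpha$. This contradicts Assumption 2. $\square$
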